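\documentclass{llncs}
\usepackage{amsmath,amssymb,float,hyperref}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\title{Utility-Gap Lower Bounds for Single-Message Streaming Rational Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a rational proof with utility gap $\gamma$, a prover who reports a wrong
answer loses at least $1/\gamma$ in expected payment. Chen, McCauley and Singh
obtained constant gap with one polynomially long message and a logarithmic-space
verifier, which they note is a streaming algorithm. We study what happens when
the message is short.

Suppose the prover sends one message of $h$ bits, and the verifier makes a
constant number of passes, in space $v$, over a stream on $n$ items. We prove
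that estimating the number of distinct elements $F_0$, or the second moment
$F_2$, to relative error $\eps$ requires
$\gamma v=\Omega(\min\{\eps^{-2},n/h\})$. For message lengths from
$\Theta(\log n)$ to $\eps^2n$, this is optimal up to polylogarithmic factors.
At constant gap it improves the known bound for classical annotated streams and
determines, up to such factors, their trade-off for estimating $F_2$.

We also show that deciding whether $F_0\ge t$ requires $\gamma hv=\Omega(n)$.
Finally, for protocols in which a fixed payment level separates honest from
false reports, we show that the trade-off for computing $F_2$ exactly is
$hv\sqrt\gamma=\tilde\Theta(n)$.
\end{abstract}

\section{Introduction}

A client who cannot store its data may pay a server to analyze it. Rational
proofs, introduced by Azar and Micali~\cite{AM12}, make the payment depend on a
cheap random test, chosen so that a correct report maximizes the server's
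expected income. The client is called the \emph{verifier} and the server is
called the \emph{prover}.

\paragraph{\bf Utility Gap.}
With payments in $[0,1]$, a protocol has utility gap $\gamma$ if every false
report costs the prover at least $1/\gamma$. Thus $\gamma$ is the budget needed
to make a lie cost one unit, and a smaller gap is a stronger guarantee.

\paragraph{\bf Streaming Protocols.}
Chen, McCauley and Singh~\cite{CMS18} give two kinds of efficient protocols.
Those of the first kind have logarithmic communication and polynomial gap. Those
of the second kind use a single message and logarithmic space, and reach
constant gap for all of $\mathsf{NP}$, but the message is polynomially long. The
authors point out that the second verifier is a streaming algorithm.

One would like to have a streaming verifier, one short message and a strong gap
together. We prove unconditional limits on this combination. They hold already
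for frequency moments, which a logarithmic-space verifier could compute alone if
it were free to reread its input.

\subsection{Results and Contributions}

All the results concern protocols in which the prover sends one message of at
most $h$ bits. The verifier has $v$ bits of memory and makes $O(1)$ passes over
a stream of items from $[n]$. The notations $\tilde O$ and $\tilde\Theta$ hide
factors polylogarithmic in $n$.

\paragraph{\bf Estimating frequency moments.}
Our main result (Theorem~\ref{thm:main}) is that estimating $F_k$ to relative
error $\eps$, for a fixed integer $k\ge0$ other than $1$, requires
\[
  \gamma\, v=\Omega\big(\min\{\eps^{-2},\,n/h\}\big).
\]
\begin{itemize}
\item {\bf Rational proofs.} For $F_0$ and $F_2$ we give protocols with
$h=O(\log n)$ and $v=\tilde O(1+\eps^{-2}/\gamma)$, for every $\gamma$ above an
absolute constant (Theorem~\ref{thm:estimate}). So the familiar cost $\eps^{-2}$
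of sketching can be divided between memory and budget, but it cannot be reduced.
A message of $\eps^2n$ bits is essentially no more useful than the answer alone.

\item {\bf Classical proofs.} For annotated streams with completeness and
soundness, the best earlier bound that we know is
$hv=\Omega(\min\{\eps^{-2},n\})$, which follows from Gur and Raz~\cite{GR15}. It
allows $h=v=1/\eps$. For $h\ge\log n$ we obtain
$v=\Omega(\min\{\eps^{-2},n/h\})$ (Corollary~\ref{cor:classical}), which is
stronger by a factor of up to $h$. For $F_2$ it is therefore optimal, up to
polylogarithmic factors, either to ignore the prover or to verify the exact
value.
\end{itemize}

\paragraph{\bf Deciding a threshold.}
The language ``$F_0\ge t$'' requires $\gamma hv=\Omega(n)$, and it has a one-bit
protocol with gap $2n$ (Theorem~\ref{thm:threshold}). Hence a streaming verifier
with logarithmic space and constant gap, as in~\cite{CMS18}, needs a message of
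$\Omega(n/\log n)$ bits. With polylogarithmic space and communication, the best
gap is $\tilde\Theta(n)$.

\paragraph{\bf Exact answers with separated payments.}
In~\cite{CMS18}, a rational proof is converted into a classical one when a
single payment level separates the two cases on all inputs. Under the analogous
condition for functions, we show that the trade-off for exact $F_2$ is
$hv\sqrt\gamma=\tilde\Theta(n)$ (Theorem~\ref{thm:exact}). Without that
condition we do not obtain a tight bound for the exact problem. For $hv\le n$,
our results place the best gap between $\Omega(n/(hv))$ and
$\tilde O((n/(hv))^2)$.

\paragraph{\bf Technique.}
The usual $\eps^{-2}$ bounds come from the Gap-Hamming decision problem. That
problem has a rational proof with gap $O(1/\eps)$ that samples one coordinate,
so a reduction from it cannot give our bound. A second difficulty is that the
honest payment may vary arbitrarily with the input.

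We instead follow the payments as the correlation $\rho$ between the two halves
of the stream varies. We prove that the logarithm of the acceptance probability
of a communication protocol is nearly convex in $\rho$, even when that
probability is exponentially small (Lemma~\ref{lem:convex}). We apply this to a
high power of the payment. Each time the correct answer changes, the utility gap
forces an increase in slope. The answer changes about $1/\eps$ times, and the
accumulated increases exceed the budget unless the bound holds.

\subsection{Additional Related Work}

Rational proofs with sublinear verifiers were studied in~\cite{AM13,GHRV14}, and
rational proofs for space-bounded computations in~\cite{CG17}. Musatov and
Potapov~\cite{MP23} study message length for polynomial-time verifiers. We know
of no earlier lower bound on the utility gap of a streaming verifier.

Annotated streams are due to Chakrabarti, Cormode, McGregor and
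Thaler~\cite{CCMT14}, who proved the trade-off $hv=\tilde\Theta(n)$ for exact
$F_2$, building on~\cite{AW09,Klauck03}. Interaction changes the picture: with
logarithmically many rounds, $F_2$ has a classical proof with polylogarithmic
space and communication~\cite{CTY11}. So some restriction on interaction is
necessary for our lower bounds.

The link between frequency moments and Hamming distance is
standard~\cite{Woodruff04}. The closest predecessor of our
Lemma~\ref{lem:rectangle} is the correlation inequality of Chakrabarti and
Regev~\cite{CR12}, together with the related anti-concentration bounds of
Vidick~\cite{Vidick12} and Sherstov~\cite{Sherstov12}. We need a version whose
loss is proportional to the logarithm of the inverse density of the rectangle.
Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS19} bound the information about
$\rho$ in a whole transcript, and we borrow their idea of shifting the
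correlation with shared randomness.

Absorbing a short proof by requiring many repetitions to accept is the idea
behind $\mathsf{MA}\subseteq\mathsf{SBP}$~\cite{BGM06}.
Section~\ref{sec:threshold} adapts Klauck's rectangle
arguments~\cite{Klauck03}. Section~\ref{sec:exact} amplifies a margin with
Chebyshev polynomials, as Klivans and Servedio do~\cite{KS08}. Our protocols
combine known sketches~\cite{AMS99,BJKST02,CCMT14} with quadratic payments in
the spirit of Brier's rule~\cite{Brier50,AM12}.

\section{Preliminaries}

A stream $\sigma$ is a nonempty sequence of at most $\poly(n)$ items from $[n]$.
If item $i$ occurs $f_i$ times, then $F_k=\sum_{i:f_i>0}f_i^k$. Throughout,
$k\ge0$ is a fixed integer other than $1$, implied constants may depend on $k$,
and $n$ is sufficiently large. In \emph{$\eps$-estimation}, a claim $t$ is
correct if $|t-F_k|\le\eps F_k$.

\subsection{Streaming Rational Proofs}

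The prover knows $\sigma$ but not the verifier's coins. It sends a message $m$
of at most $h$ bits, which includes a claim. The verifier makes $p$ passes over
$\sigma$ with $v$ bits of memory and pays an amount in $[0,1]$. We write
$u(m;\sigma)$ for the expected payment, and we take $h,v,\gamma\ge1$.

\begin{definition}
A protocol has \emph{utility gap $\gamma$} if, for every $\sigma$ and every
message $m$ whose claim is incorrect for $\sigma$,
\[
  u(m;\sigma)\le\max_{m'}u(m';\sigma)-1/\gamma .
\]
\end{definition}

Our lower bounds allow the verifier unlimited time, and free access to the whole
message and to its random string at all times. Our protocols need none of this.
They make one pass, count stored coins as memory, and read the message once,
after the stream.

\subsection{From Payments to Rectangles}

Let $N=\lfloor n/2\rfloor$. For $x,y\in\{\pm1\}^N$, let $\sigma_{x,y}$ be the
stream
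\[
  (1,x_1),\dots,(N,x_N),\ (1,y_1),\dots,(N,y_N)
\]
over a universe of size $2N$. If $a=a(x,y)$ is the number of coordinates on
which $x$ and $y$ agree, then
\begin{equation}\label{eq:moment}
  F_k(\sigma_{x,y})=2N+(2^k-2)\,a .
\end{equation}

A \emph{rectangle} is a set $A\times B$ with $A,B\subseteq\{\pm1\}^N$. We say
that a function of $(x,y)$ has \emph{cost $c$} if it is the acceptance
probability of a public-coin two-party protocol that exchanges at most $c$ bits,
including the output. Such a function can be written as a finite sum
\begin{equation}\label{eq:rectangles}
  \sum_j w_j\mathbf 1_{R_j},\qquad w_j>0,\qquad \sum_j w_j\le2^c,
\end{equation}
where the $R_j$ are rectangles. Given a rational proof, put
\[
  U_m(x,y)=\frac{1+u(m;\sigma_{x,y})}2\in[\tfrac12,1],\qquad
  U=\max_mU_m,\qquad c=2pv .
\]

\begin{lemma}\label{lem:simulate}
For every message $m$ and integer $T\ge0$, the function $U_m^T$ has cost $Tc$.
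If the claim of $m$ is incorrect for $\sigma_{x,y}$, then
$U_m(x,y)\le e^{-1/(2\gamma)}U(x,y)$.
\end{lemma}

\begin{proof}
Players holding $x$ and $y$ simulate the verifier by exchanging its memory
$2p-1$ times. If the payment is $z$, the second player accepts with probability
$(1+z)/2$. This gives $U_m$. Requiring $T$ independent runs to accept gives
$U_m^T$. For an incorrect claim,
$U_m\le U-\frac1{2\gamma}\le(1-\frac1{2\gamma})U$. \qed
\end{proof}

\section{Estimating Frequency Moments}\label{sec:estimate}

In this section we prove the main lower bound, apply it to classical proofs, and
give a matching protocol.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$. A single-message, $p$-pass rational proof for
$\eps$-estimating $F_k$, with message length $h$, space $v$ and utility gap
$\gamma$, satisfies
\[
  \gamma\,p\,v=\Omega\big(\min\{\eps^{-2},\,n/h\}\big).
\]
\end{theorem}

\paragraph{\bf Near-convexity in the correlation.}
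For $|\rho|<1$, define the distribution
\[
  \mu_\rho(x,y)=4^{-N}\prod_{i=1}^N(1+\rho x_iy_i)
  =4^{-N}(1+\rho)^{a}(1-\rho)^{N-a},
\]
and write $\E_\rho$ for expectation under it.

We use the Hanson--Wright inequality in its moment-generating form
(see~\cite{RV13}). There are absolute constants $c_0,C_0>0$ such that, for $x$
uniform in $\{\pm1\}^N$, every symmetric matrix $Q$ of operator norm
$\|Q\|\le1$, and every $|\lambda|\le c_0$,
\begin{equation}\label{eq:hw}
  \E\exp\big(\lambda(x^\top Qx-\tr Q)\big)\le\exp\big(C_0\lambda^2\|Q\|_F^2\big).
\end{equation}
Here $\|Q\|_F$ is the Frobenius norm.

\begin{lemma}\label{lem:rectangle}
There is an absolute constant $K$ such that, in every dimension, every nonempty
rectangle $R$ satisfies
\[
  \frac{d^2}{d\rho^2}\ln\mu_\rho(R)\Big|_{\rho=0}\ \ge\ -K\ln\frac1{\mu_0(R)} .
\]
\end{lemma}

\begin{proof}
Let $R=A\times B$, where $A$ and $B$ have densities $e^{-\alpha}$ and
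$e^{-\beta}$. Let $x$ and $y$ be independent and uniform in $A$ and $B$. Denote
their means by $\bar x,\bar y$ and their covariance matrices by $I+D_A$ and
$I+D_B$. Since the coordinates are signs, $\tr D_A=-|\bar x|^2$ and
$\tr D_B=-|\bar y|^2$.

We have $\mu_\rho(R)=\mu_0(R)\,\E\prod_i(1+\rho x_iy_i)$. So the second
derivative in question equals $\Var\langle x,y\rangle-N$. By independence,
\[
  \Var\langle x,y\rangle=\tr\big((I+D_A)(I+D_B)\big)
  +\bar y^\top(I+D_A)\bar y+\bar x^\top(I+D_B)\bar x .
\]
The last two terms are nonnegative, and hence
\begin{equation}\label{eq:variance}
  \Var\langle x,y\rangle-N\ \ge\ \tr(D_AD_B)-|\bar x|^2-|\bar y|^2 .
\end{equation}

For any function $Z$ on the cube, Jensen's inequality gives
\[
  \E_{x\in A}Z\ \le\ \ln\E_{x\in A}e^Z\ \le\ \alpha+\ln\E_{x\in\{\pm1\}^N}e^Z .
\]
Taking $Z=\langle\bar x,x\rangle$ gives $|\bar x|^2\le\alpha+|\bar x|^2/2$, so
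$|\bar x|^2\le2\alpha$. Next take $Z=\pm\lambda(x^\top Qx-\tr Q)$ with
$\lambda=\min\{c_0,1/(2C_0)\}$. Note that
$\E_{x\in A}[x^\top Qx]-\tr Q=\tr(QD_A)+\bar x^\top Q\bar x$.
By~\eqref{eq:hw}, with $K_1=2+1/\lambda$,
\begin{equation}\label{eq:test}
  |\tr(QD_A)|\le K_1\alpha+\tfrac12\|Q\|_F^2
  \qquad\text{for symmetric $Q$ with }\|Q\|\le1 .
\end{equation}
The same bounds hold for $B$, with $\beta$ in place of $\alpha$.

Split $D_A=P_A-M_A$ into its positive and negative spectral parts, and likewise
$D_B=P_B-M_B$. A covariance matrix is positive semidefinite, so
$\|M_A\|,\|M_B\|\le1$. Taking $Q=M_A$ in~\eqref{eq:test} gives
$\|M_A\|_F^2\le2K_1\alpha$. Similarly $\|M_B\|_F^2\le2K_1\beta$. Now
\[
  \tr(D_AD_B)=\tr(P_AP_B)-\tr(M_BD_A)-\tr(M_AD_B)-\tr(M_AM_B).
\]
The first trace on the right is nonnegative. The next two are each at most
$K_1(\alpha+\beta)$ by~\eqref{eq:test}. The last is at most
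$(\|M_A\|_F^2+\|M_B\|_F^2)/2\le K_1(\alpha+\beta)$. Substituting
in~\eqref{eq:variance} proves the lemma with $K=3K_1+2$. \qed
\end{proof}

The next lemma extends this to protocols and to other correlations.

\begin{lemma}\label{lem:convex}
Let $f$ have cost $c$ and not be identically zero, and let
$\phi(\rho)=\E_\rho f$. For $0\le\rho\le\frac12$,
\[
  (\ln\phi)''(\rho)\ \ge\ -4K\Big(c+\ln\frac1{\phi(\rho)}\Big).
\]
\end{lemma}

\begin{proof}
Fix $\rho$. Draw $z\in\{+1,-1,*\}^N$ with independent coordinates, which take
these values with probabilities $\rho/2$, $\rho/2$ and $1-\rho$. Set
$x_i=y_i=z_i$ where $z_i\ne*$, and draw the remaining coordinates from $\mu_s$.
The resulting pair has distribution $\mu_{\rho+(1-\rho)s}$.

Write $f$ as in~\eqref{eq:rectangles}. Once $z$ is fixed, each rectangle
restricts to a rectangle on the starred coordinates. Averaging over $z$ and
discarding zero terms, we obtain
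\[
  \psi(s):=\phi\big(\rho+(1-\rho)s\big)=\sum_j\omega_jq_j(s),
  \qquad \omega_j>0,\qquad\sum_j\omega_j\le2^c,
\]
where each $q_j(s)$ is the $\mu_s$-measure of a nonempty rectangle in some
dimension. The numbers $\pi_j=\omega_jq_j(0)/\phi(\rho)$ form a probability
distribution. Differentiating twice gives
\[
  (\ln\psi)''(0)=\sum_j\pi_j(\ln q_j)''(0)+\Var_{j\sim\pi}\big[(\ln q_j)'(0)\big].
\]
By Lemma~\ref{lem:rectangle} and Jensen's inequality, this is at least
\[
  -K\sum_j\pi_j\ln\frac1{q_j(0)}\ \ge\ -K\ln\sum_j\frac{\pi_j}{q_j(0)}
  \ \ge\ -K\ln\frac{2^c}{\phi(\rho)} .
\]
Finally, $(\ln\psi)''(0)=(1-\rho)^2(\ln\phi)''(\rho)$ and $(1-\rho)^2\ge\frac14$.
\qed
\end{proof}

\paragraph{\bf The lower bound.}
Fix a protocol as in Theorem~\ref{thm:main}. Put $T=\lceil20\gamma h\rceil$ and
$\kappa=8KTc$, and define
\[
  G_m(\rho)=\ln\E_\rho U_m^T,\qquad G(\rho)=\ln\E_\rho U^T .
\]
Then $-T\le G_m\le G\le0$. By Lemmas~\ref{lem:simulate} and~\ref{lem:convex},
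$G_m''\ge-\kappa$ on $[0,\frac12]$. So whenever $\rho\pm\eta\in[0,\frac12]$,
\begin{equation}\label{eq:semiconvex}
  G_m(\rho+\eta)+G_m(\rho-\eta)\ \ge\ 2G_m(\rho)-\kappa\eta^2 .
\end{equation}

By~\eqref{eq:moment}, two values of $a$ for which the same claim is correct
differ by at most $W=2^{k+2}\eps N$. From now on, let
\[
  \eta=\max\{27W/N,\ 3/\sqrt N\}.
\]
Weighting the inputs by $U_m^T$ could move the typical value of $a$ by much more
than $W$. We show that it still cannot keep the claim of $m$ correct at both
$\rho+\eta$ and $\rho-\eta$.

\begin{lemma}\label{lem:escape}
Suppose $\kappa\le N/9$ and $\rho\pm\eta\in[0,\frac12]$. For every message $m$
there is $\rho'\in\{\rho-\eta,\rho+\eta\}$ with
$G(\rho')\ge G_m(\rho')+\frac T{2\gamma}-1$.
\end{lemma}

\begin{proof}
Let $C$ be the set of pairs $(x,y)$ for which the claim of $m$ is correct, and
let $H(\rho)=\E_\rho[U_m^T\mathbf 1_C]$. Take $\xi,\xi'\in C$ with agreement
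numbers $a$ and $a'$. Then
\[
  \frac{\mu_{\rho+\eta}(\xi)\,\mu_{\rho-\eta}(\xi)}{\mu_\rho(\xi)^2}
  =\Big(1-\frac{\eta^2}{(1+\rho)^2}\Big)^{a}
   \Big(1-\frac{\eta^2}{(1-\rho)^2}\Big)^{N-a}
  \le e^{-4\eta^2N/9}.
\]
Let $\theta(\rho)=\ln\frac{1+\rho}{1-\rho}$, so that $0\le\theta'\le3$ on
$[0,\frac12]$. Replacing $\xi$ by $\xi'$ multiplies the ratio
$\mu_{\rho-\eta}(\xi)/\mu_\rho(\xi)$ by
\[
  e^{(a'-a)(\theta(\rho-\eta)-\theta(\rho))}\le e^{3\eta W}\le e^{\eta^2N/9}.
\]
Therefore $\mu_{\rho+\eta}(\xi)\mu_{\rho-\eta}(\xi')
\le e^{-\eta^2N/3}\mu_\rho(\xi)\mu_\rho(\xi')$. Multiply by
$U_m(\xi)^TU_m(\xi')^T$ and sum over $\xi,\xi'\in C$ to get
\[
  H(\rho+\eta)H(\rho-\eta)\le e^{-\eta^2N/3}H(\rho)^2
  \le e^{-\eta^2N/3}e^{2G_m(\rho)} .
\]
Together with~\eqref{eq:semiconvex}, this gives
\[
  \frac{H(\rho+\eta)}{e^{G_m(\rho+\eta)}}\cdot
  \frac{H(\rho-\eta)}{e^{G_m(\rho-\eta)}}
  \le e^{\kappa\eta^2-\eta^2N/3}\le e^{-2\eta^2N/9}\le e^{-2}<\frac14 .
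\]
So one of the two fractions, say the one at $\rho'$, is at most $\frac12$.
Outside $C$ we have $U^T\ge e^{T/(2\gamma)}U_m^T$ by Lemma~\ref{lem:simulate}.
Hence $e^{G(\rho')}\ge\frac12e^{T/(2\gamma)}e^{G_m(\rho')}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If $\kappa>N/9$, then $\gamma hc=\Omega(n)$ and we are done. So assume
$\kappa\le N/9$. Since $\eta^{-2}=\Omega(\min\{\eps^{-2},n\})$, it suffices to
show that $\gamma c=\Omega(\eta^{-2})$. This is trivial if $\eta>\frac14$, so
assume $\eta\le\frac14$.

Fix $\rho$ with $\rho\pm\eta\in[0,\frac12]$. There are fewer than $2^{h+1}$
messages and $U^T\le\sum_mU_m^T$, so some $m$ has $G_m(\rho)\ge G(\rho)-h-1$.
Use Lemma~\ref{lem:escape} at one of the points $\rho\pm\eta$, the inequality
$G\ge G_m$ at the other, and then~\eqref{eq:semiconvex}. Since
$2h+3\le T/(4\gamma)$, we obtain
\begin{align}
  G(\rho+\eta)+G(\rho-\eta)-2G(\rho)
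  &\ge\frac T{2\gamma}-2h-3-\kappa\eta^2\notag\\
  &\ge T\Big(\frac1{4\gamma}-8Kc\eta^2\Big).\label{eq:second}
\end{align}

Let $J=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$ and $\rho_j=\frac14+j\eta$.
Sum~\eqref{eq:second} over the points $\rho_j$ with $|j|<J$, using the weights
$J-|j|$. These weights add up to $J^2$, and the left side telescopes. Thus
\[
  J^2\,T\Big(\frac1{4\gamma}-8Kc\eta^2\Big)
  \le G(\rho_J)+G(\rho_{-J})-2G(\rho_0)\le2T .
\]
It follows that $\frac1{4\gamma}\le(8Kc+128)\eta^2$, as required. \qed
\end{proof}

\paragraph{\bf Classical annotated streams.}
In a classical scheme~\cite{CCMT14}, the verifier outputs an estimate or
rejects. Some annotation must lead to a correct estimate with probability at
least $2/3$. No annotation may lead to an incorrect estimate with probability
above $1/3$. The annotation may depend on the whole stream, and $h$ counts the
bits that specify it and its placement.

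\begin{corollary}\label{cor:classical}
For $h\ge\log n$ and $0<\eps\le\frac13$, a classical one-pass scheme for
$\eps$-estimating $F_k$ needs space $v=\Omega(\min\{\eps^{-2},n/h\})$.
\end{corollary}

\begin{proof}
Let the prover add a claim $t$ of $O(\log n)$ bits. Pay $1$ if the verifier
outputs an estimate in $[(1-\eps)t,(1+\eps)t]$, and pay $0$ otherwise. The
honest annotation with $t=F_k$ earns at least $2/3$. If $|t-F_k|>3\eps F_k$,
then every estimate in that interval is incorrect, so the prover earns at most
$1/3$. This is a rational proof for $3\eps$-estimation with gap $3$, and
Theorem~\ref{thm:main} applies. \qed
\end{proof}

For $F_2$, the two terms are matched up to polylogarithmic factors by the sketch
of~\cite{AMS99} and by the exact scheme of~\cite{CCMT14}.

\paragraph{\bf A matching protocol.}
When $h\le\eps^2n$, the minimum in Theorem~\ref{thm:main} is $\eps^{-2}$. This
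is attained, up to polylogarithmic factors, with a prover who sends only the
answer.

\begin{theorem}\label{thm:estimate}
Let $k\in\{0,2\}$, $1/n\le\eps\le\frac12$ and $\gamma\ge66$. There is a
single-message, one-pass rational proof for $\eps$-estimating $F_k$ with utility
gap $\gamma$, message length $O(\log n)$ and space
$\tilde O(1+\eps^{-2}/\gamma)$.
\end{theorem}

\begin{proof}
Write $F=F_k$. Choose an integer $j=O(\log(1/\eps))$ with $j\ge2$ and
$4j2^{-j}\le\eps/200$, and let $L=4j$. For real $t>0$ define a random variable
$Y_t$ as follows.
\begin{itemize}
\item For $F_2$, let $Y_t=(\sum_i\zeta_if_i)^2/t$, where the $\zeta_i$ are
$2j$-wise independent uniform signs. The sketch stores $\sum_i\zeta_if_i$.
\item For $F_0$, take a $j$-wise independent hash $g:[n]\to[M]$, where
$200n/\eps\le M\le\poly(n)$. Let $Y_t$ count the distinct items $i$ in the
stream with $g(i)\le M/t$. The sketch stores the (at most) $L$ distinct items
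with the smallest hash values.
\end{itemize}
In both cases the sketch and its seed take $O(j\log n)$ bits and determine
$\min\{Y_t,L\}$ for every $t$. Also, $Y_t$ is nonincreasing in $t$, and
$|\E Y_t-F/t|\le\eps/200$.

For $t\ge F/2$ we have $\E Y_t^j\le(2j)^j$. Indeed, expanding the power bounds
this moment by $(2j-1)!!\,(F/t)^j$ in the first case and by
$\prod_{i=0}^{j-1}(F/t+i)$ in the second. So truncation at $L$ lowers the mean
by at most $\E Y_t^j/L^{j-1}\le\eps/200$. The function $q(t)=\E\min\{Y_t,L\}$ is
therefore nonincreasing, and is within $\eps/100$ of $F/t$ for $t\ge F/2$. In
particular $|q(F)-1|\le\eps/100$. Comparing with $t=(1\pm\eps)F$ shows that
$|q(t)-1|\ge\eps/2$ for every incorrect $t$.

Put $b_0=\eps/(2L)$, and let $s$ be the least odd integer with
$s\ge33/(\gamma b_0^2)$. Since $\gamma\ge66$ and $b_0\le\frac12$, we have
$sb_0^2\le1$. The protocol is in Figure~\ref{fig:estimate}. It uses space
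$O(sj\log n)$.

\begin{figure}[H]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\begin{enumerate}
\item The verifier computes $2s$ independent sketches of the stream.
\item The prover sends a positive integer $t$ of $O(\log n)$ bits.
\item From each sketch, the verifier draws a random sign with conditional mean
$(\min\{Y_t,L\}-1)/L$.
\item The verifier pays $1$ if the majority of the first $s$ signs differs from
the majority of the last $s$ signs, and pays $0$ otherwise.
\end{enumerate}
\end{minipage}}
\caption{A rational proof for estimating $F_0$ or $F_2$.}
\label{fig:estimate}
\end{figure}

The signs are independent with mean $b=(q(t)-1)/L$. Let $\Phi(b)$ be the mean of
the majority of $s$ of them, so that the expected payment is $(1-\Phi(b)^2)/2$.
The function $\Phi$ is odd and increasing, and
\[
  \Phi'(b)=s\binom{s-1}{(s-1)/2}2^{-(s-1)}\,(1-b^2)^{(s-1)/2}.
\]
The factor in front of $(1-b^2)^{(s-1)/2}$ lies between $\sqrt s/2$ and
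$\sqrt s$. Hence $\sqrt s\,b/4\le\Phi(b)\le\sqrt s\,b$ for $0\le b\le b_0$. The
claim $t=F$ has $|b|\le b_0/50$, and an incorrect claim has $|b|\ge b_0$. So an
incorrect claim loses at least
\[
  \frac{sb_0^2}2\Big(\frac1{16}-\frac1{2500}\Big)\ge\frac{sb_0^2}{33}
  \ge\frac1\gamma .
\]
This is the required gap. \qed
\end{proof}

\section{Deciding a Threshold}\label{sec:threshold}

The protocols of~\cite{CMS18} decide languages, so the claim is a single bit. We
show that a short message forces a weak gap in this setting too.

\begin{theorem}\label{thm:threshold}
Consider deciding, given $\sigma$ and $t\in[n]$, whether $F_0(\sigma)\ge t$.
Every single-message, $p$-pass rational proof satisfies
$\gamma\,h\,p\,v=\Omega(n)$. There is a one-pass protocol with $h=1$,
$v=O(\log n)$ and $\gamma=2n$.
\end{theorem}

We use Razborov's lemma~\cite{Razborov92}. For $i\in\{0,1\}$, let $\lambda_i$ be
uniform on the pairs of $\ell$-element subsets of $[4\ell-1]$ whose intersection
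has size $i$. There are constants $\alpha,\delta>0$ such that, for all large
$\ell$, every rectangle $R$ satisfies
$\lambda_1(R)\ge\alpha\lambda_0(R)-2^{-\delta\ell}$.

Let $\ell=\lfloor N/10\rfloor$ and $a_0=\lfloor N/2\rfloor$.

\begin{lemma}\label{lem:slices}
Let $\nu$ and $\nu'$ be the uniform distributions on the pairs $(x,y)$ with
$a_0$ and with $a_0+2$ agreements, in either order. Every rectangle $R$
satisfies $\nu'(R)\ge\alpha\nu(R)-2^{-\delta\ell}$.
\end{lemma}

\begin{proof}
Encode the two sets as sign vectors. They have $2\ell-1$ agreements under
$\lambda_0$ and $2\ell+1$ under $\lambda_1$. If the second vector is negated,
these numbers become $2\ell$ and $2\ell-2$. Use the version that matches the
order of $\nu$ and $\nu'$, and pad with fixed coordinates to reach length $N$
and the required numbers of agreements. Then apply to both vectors the same
random permutation and the same random sign changes.

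This maps $\lambda_0$ to $\nu$ and $\lambda_1$ to $\nu'$. For each fixed
permutation and choice of signs, the preimage of $R$ is a rectangle. Apply
Razborov's lemma to it and average. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:threshold}]
For the protocol, which follows the threshold protocol of~\cite{AM13}, the
verifier picks a uniform item of $[n]$. The claim ``yes'' is paid $1$ if that
item occurs and $0$ otherwise. The claim ``no'' is paid $(t-\frac12)/n$. The
correct claim earns at least $1/(2n)$ more than the other one.

For the lower bound take $t=2N-a_0$. By~\eqref{eq:moment}, the two distributions
of Lemma~\ref{lem:slices} have opposite answers. Choose an integer
$T=O(\gamma h)$ with $e^{-T/(2\gamma)}\le\alpha2^{-h-2}$. Name the distributions
so that $Z:=\E_\nu U^T\ge\E_{\nu'}U^T$, and note that $Z\ge2^{-T}$.

The maximum defining $U$ is always attained by a correct claim. So some message
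$m$ that is correct on the support of $\nu$ has $\E_\nu U_m^T\ge2^{-h-1}Z$. This
message is incorrect on the support of $\nu'$. Lemmas~\ref{lem:simulate}
and~\ref{lem:slices}, with~\eqref{eq:rectangles}, give
\[
  \alpha2^{-h-1}Z-2^{Tc-\delta\ell}\ \le\ \E_{\nu'}U_m^T
  \ \le\ e^{-T/(2\gamma)}Z\ \le\ \alpha2^{-h-2}Z .
\]
Thus $2^{Tc-\delta\ell}\ge\alpha2^{-h-2-T}$, and so $\gamma hc=\Omega(n)$. \qed
\end{proof}

\section{Exact Answers with Separated Payments}\label{sec:exact}

To turn a rational proof into a classical one by repetition, the verifier
compares the average payment with a known level. The following is the analogue,
for functions, of the condition used for this purpose
in~\cite[Theorem~4]{CMS18}.

\begin{definition}
A protocol is \emph{separated with gap $\gamma$} if there is a number $u_0$,
depending only on $n$, such that on every stream some message with a correct
claim earns at least $u_0$, and every message with an incorrect claim earns at
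most $u_0-1/\gamma$.
\end{definition}

\begin{theorem}\label{thm:exact}
Every separated single-message, $p$-pass protocol for computing $F_k$ exactly
satisfies $h\,p\,v\sqrt\gamma=\Omega(n)$.

Conversely, for all $d,\ell,b\in[n]$ with $d\ell b\ge n$, there is a separated
single-message, one-pass protocol for $F_2$ with $h=O(\ell\log^2n)$,
$v=O(b\log n)$ and $\gamma=O(d^2\log n)$.
\end{theorem}

We prove the two parts in turn.

\begin{proof}[of the lower bound]
Let $\tau=(1+u_0)/2$ and $\tau_0=\tau-1/(2\gamma)$. Incorrect claims have
$U_m\le\tau_0$, and in particular $\frac12\le\tau_0\le1$. Some message $m$ has
$U_m\ge\tau$ on at least a $2^{-h-1}$ fraction of all pairs $(x,y)$.
By~\eqref{eq:moment}, its claim is correct for exactly one agreement number
$a_m$.

Let $D=\lceil(h+3)\sqrt\gamma\rceil$ and $\Pi(z)=T_D(z/\tau_0)$, where $T_D$ is
the Chebyshev polynomial of degree $D$. Then $|\Pi|\le1$ on $[0,\tau_0]$, and
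$\Pi$ is increasing beyond $\tau_0$. Moreover,
\[
  \Pi(\tau)\ge T_D\Big(1+\frac1{2\gamma}\Big)
  \ge\frac12\big(1+\gamma^{-1/2}\big)^D\ge2^{h+2}.
\]
With $\mathrm i=\sqrt{-1}$, the real part of $\mathrm i^{\,a-a_m}\Pi(U_m)$ is at
least $-1$ everywhere. It is at least $2^{h+2}$ where $U_m\ge\tau$. Hence
\[
  \big|\E_0[\mathrm i^{\,a}\,\Pi(U_m)]\big|\ge1 .
\]

The matrix $(\mathrm i^{\,a(x,y)})_{x,y}$ is the $N$th tensor power of
$\left(\begin{smallmatrix}\mathrm i&1\\1&\mathrm i\end{smallmatrix}\right)$, so
its operator norm is $2^{N/2}$. It follows that
$|\E_0[\mathrm i^{\,a}\mathbf 1_R]|\le2^{-N/2}$ for every rectangle $R$. The
absolute values of the coefficients of $T_D$ sum to at most $3^D$, so those of
$\Pi$ sum to at most $6^D$. Apply Lemma~\ref{lem:simulate}
and~\eqref{eq:rectangles} to each power of $U_m$. This gives
$1\le6^D2^{Dc}2^{-N/2}$, and therefore $Dc=\Omega(n)$. \qed
\end{proof}

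\begin{proof}[of the upper bound]
We split the universe into $d$ parts. The verifier keeps the sketch
of~\cite{CCMT14} for only two of them, and the prover reports totals over all
the parts.

Embed $[n]$ in $[d]\times[\ell]\times[b]$. Fix a prime $q=\poly(n)$ larger than
$4\ell$ and than every possible value of $F_2$, and let
$B=\lceil\log_2q\rceil$. For $i\in[d]$ and $j\in[b]$, let $f_{ij}$ be the
polynomial of degree less than $\ell$ over $\mathbb F_q$ whose value at
$X\in[\ell]$ is the frequency of $(i,X,j)$. Put $g_i=\sum_jf_{ij}^2$ and
$g=\sum_ig_i$. Then $\deg g\le2\ell-2$ and
$F_2\equiv\sum_{X\in[\ell]}g(X)\pmod q$.

Represent field elements by $0,\dots,q-1$. For $X\in[4\ell]$ and $0\le e<B$, let
$S(X,e)$ be the number of $i\in[d]$ for which bit $e$ of $g_i(X)$ is $1$. Then
$g(X)\equiv\sum_e2^eS(X,e)\pmod q$. The protocol is in Figure~\ref{fig:exact}.

\begin{figure}[H]
\centering
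\fbox{\begin{minipage}{0.94\textwidth}
\begin{enumerate}
\item The verifier picks $r\in[4\ell]$, $i,i'\in[d]$ and a bit position $e^*$,
uniformly and independently. During the stream it maintains $f_{ij}(r)$ and
$f_{i'j}(r)$ for all $j\in[b]$. Let $z$ and $z'$ be bit $e^*$ of $g_i(r)$ and of
$g_{i'}(r)$.
\item The prover sends a claim $t\in\{0,\dots,q-1\}$, a polynomial $\hat g$ of
degree at most $2\ell-2$ given by its values on $[2\ell-1]$, and a table
$\hat S(X,e)\in\{0,\dots,d\}$.
\item The verifier checks that $t\equiv\sum_{X\in[\ell]}\hat g(X)$ and that
$\hat g(r)\equiv\sum_e2^e\hat S(r,e)$, both modulo $q$. If either check fails,
it pays $0$.
\item Otherwise, with $\hat z=\hat S(r,e^*)/d$, it pays
$\big(1-(z-\hat z)(z'-\hat z)\big)/2$.
\end{enumerate}
\end{minipage}}
\caption{A separated rational proof for exact $F_2$.}
\label{fig:exact}
\end{figure}

The maintained values are linear in the frequencies, and the two checks are
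linear in the message. The Lagrange coefficients they need can be computed in
space $O(\log n)$. This gives the stated space and message length.

The payment lies in $[0,1]$. The checks do not depend on $i$ or $i'$. Given $r$
and $e^*$, the bits $z,z'$ are independent with mean $S(r,e^*)/d$. So when both
checks pass, the conditional expected payment is
\[
  \frac12-\frac{\big(S(r,e^*)-\hat S(r,e^*)\big)^2}{2d^2}.
\]
In particular, the honest message earns exactly $\frac12$.

Suppose that $t\ne F_2$. If the first check fails, the prover earns $0$.
Otherwise $\hat g\ne g$, so $\hat g(r)\ne g(r)$ for at least half of all
$r\in[4\ell]$. For each such $r$, either the second check fails or
$\hat S(r,e)\ne S(r,e)$ for some $e$. The expected payment is therefore at most
$\frac12-1/(4d^2B)$. So the protocol is separated, with $u_0=\frac12$ and
$\gamma=4d^2B$. \qed
\end{proof}

\end{document}
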